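\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\inner}[1]{\langle #1 \rangle}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\dist}{dist}

\title{\bf Acceleration in First Order Optimization of Tame Nonconvex Functions by Nested Heavy-Ball Runs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that tame geometry can replace convexity in the global complexity theory of momentum methods. Fix a family of functions definable in an o-minimal structure. For every member that satisfies the descent inequality with constant $L$, and every starting point with finite optimality gap $\Delta$, one deterministic method finds an $\epsilon$-stationary point with $C\sqrt{L\Delta}/\epsilon$ function and gradient evaluations, up to logarithmic factors. This is the optimal bound for convex functions and the square root of the bound for general smooth functions. The method needs only $L$. The constant $C$ is not explicit and depends on the family, hence on the dimension. Under the Polyak--\L ojasiewicz inequality, the same method has square-root dependence on the condition number, up to logarithms. On globally subanalytic objectives with bounded iterates, it doubles the exponents in the classical sublinear \L ojasiewicz rates, whether or not the limit is isolated or a minimizer. These rates count iterations, each with a line search of logarithmic cost. The results extend to tame composite problems whose nonsmooth, possibly nonconvex term has a computable proximal map.
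\end{abstract}

\section{Introduction}
We consider first order methods for
\begin{equation}\label{eq:problem}
\min_{x\in\reals^d}\quad f(x)
\end{equation}
under two assumptions, neither of which is a form of convexity.

\begin{assumption}\label{as:smooth}
The function $f$ is bounded below. At each $x$, the oracle returns $f(x)$ and a vector $\nabla f(x)$ such that, for all $y$,
\[
f(y)\le f(x)+\inner{\nabla f(x),y-x}+\tfrac L2\|y-x\|^2 .
\]
\end{assumption}

\begin{assumption}\label{as:tame}
The function $f$ belongs to a \emph{tame family} $\cF=\{f_p\}$. This means that $p$ is a finite-dimensional parameter and $(p,x)\mapsto f_p(x)$ is definable in an o-minimal structure on the real field.
\end{assumption}

An $L$-Lipschitz gradient implies the inequality in Assumption~\ref{as:smooth}, but differentiability is not required. Definability is the usual hypothesis behind the Kurdyka--\L ojasiewicz inequality. It holds for semialgebraic functions and for the common losses of machine learning.

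Write $\Delta=f(x_0)-\inf f$. Gradient descent reaches $\|\nabla f\|\le\epsilon$ in $O(L\Delta/\epsilon^2)$ steps, which is optimal for general smooth functions in high dimension~\cite{cdhs1}. For convex functions the optimal order is $\sqrt{L\Delta}/\epsilon$~\cite{cdhs2,kf}.

Zhang, Sra and Jadbabaie~\cite{zsj} showed that a discretized heavy ball can accelerate without convexity. They combined a regularity assumption, bounded high order derivatives, with a geometric one, quasi-strong convexity. The latter makes the negative gradient point towards the minimizer $x^*$, which is what the cross term $\inner{x-x^*,\dot x}$ in their Lyapunov function needs. Their result raises the question of whether a suitable kind of regularity makes the geometric assumption unnecessary.

We show that tameness does. Under Assumptions~\ref{as:smooth} and~\ref{as:tame}, a momentum method attains the convex bound $\sqrt{L\Delta}/\epsilon$ from every starting point, up to logarithms and a factor that depends only on $\cF$ (Theorem~\ref{thm:main}). The objective may have curved valleys, saddles and singular sets of critical points, and the bound is uniform as these degenerate within the family. As consequences, we obtain global acceleration under the Polyak--\L ojasiewicz (P\L) inequality and, in polynomially bounded structures, doubled exponents in the sublinear \L ojasiewicz rates (Theorem~\ref{thm:kl}). Theorem~\ref{thm:prox} covers composite problems with a computable proximal map, including sparsity and rank constraints.

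\section{Related work}
Momentum goes back to Polyak~\cite{polyak} and Nesterov~\cite{nesterov}, and its analysis through differential equations was developed in~\cite{sbc,zmsj,zsj}. Global acceleration is known under one-point conditions such as quasar-convexity~\cite{hss} and gradient aiming~\cite{hermant}. For sufficiently smooth P\L{} functions, accelerated rates hold locally and asymptotically~\cite{kw,fy}. For convex functions with a H\"olderian error bound, restarts double the rate exponent of gradient descent~\cite{rd}.

Lower bounds limit what is possible without such conditions. In unrestricted dimension, the P\L{} inequality does not permit acceleration~\cite{yfl}, and neither do \L ojasiewicz inequalities with other exponents~\cite{mkt}. Bounds on higher derivatives improve the deterministic complexity of finding stationary points only to $\epsilon^{-7/4}$ or $\epsilon^{-5/3}$~\cite{guilty,zhou}.

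For tame functions, the \L ojasiewicz inequality~\cite{kurdyka,bdls} with exponent $\theta\in(\frac12,1)$ gives descent methods the rates $N^{-1/(2\theta-1)}$ in value and $N^{-(1-\theta)/(2\theta-1)}$ in distance~\cite{ab,fgp}. The same technique proves convergence of methods with constant momentum~\cite{ochs,jll}, but does not separate them from gradient descent. Finer information, in the form of Lipschitz stratifications, has been used for subgradient methods~\cite{ls,cs}. Our proof also uses more of tameness than the \L ojasiewicz inequality.

Several ingredients are borrowed. Replacing $x-x^*$ by a general vector field is the virial, or multiplier, method of mechanics. The bisection is modeled on~\cite{hss}. Nested quadratic regularization was used for convex problems in~\cite{az,loz}. Differentiating along a definable curve of counterexamples is the classical way to prove inequalities of \L ojasiewicz type. For composite problems we use the forward--backward envelope~\cite{tsp}, written as a difference of Moreau envelopes as in~\cite{thp}. Our contribution is a uniform bound on the number of levels at which a heavy ball can stall, together with a recursion that crosses those levels at no loss in the order of complexity.

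\section{Preliminaries}
We need two tools: the finiteness properties of tame families, and a Helly-type theorem for Lipschitz maps.

\subsection{Tame families}
Fix an o-minimal structure on the real field, and call its definable sets and functions \emph{tame}. We use the following standard facts~\cite{vdd,vdm}.
\begin{enumerate}
\item[(T1)] A set described by a first order formula involving tame sets is tame.
\item[(T2)] In a tame family of subsets of $\reals$, the number of connected components is uniformly bounded. In a tame family of real functions on intervals, removing a uniformly bounded number of points leaves intervals on which each function is $C^1$ and monotone.
\item[(T3)] From a tame family of nonempty sets one can select an element as a tame function of the parameter.
\end{enumerate}
The structure is \emph{polynomially bounded} if every tame function of one variable grows at most polynomially at $+\infty$. Examples are the semialgebraic sets and the globally subanalytic sets. The latter include the graphs of analytic functions restricted to compact boxes. Adding the unrestricted exponential gives a structure that is o-minimal but not polynomially bounded.

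We write $\partial^+G(x)$ for the set of $g$ with $G(x+u)\le G(x)+\inner{g,u}+o(\|u\|)$. By (T1), these sets form a tame family when the functions $G$ do. Assumption~\ref{as:smooth} gives $\nabla f(x)\in\partial^+f(x)$. If a curve $x(\cdot)$ and the function $G\circ x$ are both differentiable at $c$, then increments of both signs show that
\begin{equation}\label{eq:chain}
(G\circ x)'(c)=\inner{g,x'(c)}\qquad\text{for all }g\in\partial^+G(x(c)).
\end{equation}

\subsection{Lipschitz selections}
\begin{lemma}[Fefferman and Shvartsman {\cite[Theorem 1.1]{fs}}]\label{lem:fs}
There is a constant $\gamma_d$ with the following property. Let $S$ be a metric space, and let $K(x)\subset\reals^d$ be nonempty, compact and convex for each $x\in S$. Suppose every subset of $S$ with at most $2^d$ points admits a $1$-Lipschitz map $X$ with $X(x)\in K(x)$. Then $S$ admits a $\gamma_d$-Lipschitz map $X$ with $X(x)\in K(x)$.
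\end{lemma}

\section{Main results}
We describe the method, state its guarantees, and derive them from one lemma about its recursive routine. The technical proofs come last.

\subsection{Algorithm}
We divide $f$ by $2L$, so that Assumption~\ref{as:smooth} holds with constant $\frac12$. An \emph{anchored version} of $f$ is a function
\[
G(x)=f(x)+\tfrac\lambda2\|x\|^2+\text{(an affine function of $x$)},\qquad\lambda\ge0 .
\]
Its value and $\nabla G$ are computed from those of $f$. The algorithm only uses $\lambda\le\frac12$, so that
\begin{equation}\label{eq:descent}
G(y)\le G(x)+\inner{\nabla G(x),y-x}+\tfrac12\|y-x\|^2 .
\end{equation}

To cover composite problems, we let the oracle answer at a nearby point. A \emph{probe} at $z$ with tolerance $\zeta$ returns a point $\hat z$ with $\|\hat z-z\|\le\zeta$, together with the exact $f(\hat z)$ and $\nabla f(\hat z)$. An ordinary oracle call is an \emph{exact} probe, with $\hat z=z$. Let $z^\flat$ be the result of probing $z-\nabla G(z)$ with tolerance $\frac12\|\nabla G(z)\|$. By~\eqref{eq:descent},
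\begin{equation}\label{eq:grad}
G(z^\flat)\le G(z)-\tfrac38\|\nabla G(z)\|^2,\qquad \|z^\flat-z\|\le\tfrac32\|\nabla G(z)\| .
\end{equation}
For an exact probe, $\frac38$ improves to $\frac12$.

\paragraph{A heavy-ball run.}
The routine $\textsc{Roll}(G,y_0,\eta,T)$ discretizes $\ddot x=-\nabla G(x)$, starting from rest with $v_0=0$. It monitors the energy
\[
\cE(y,v)=8G(y)+\|v\|^2 .
\]
In step $k$, put $z(0)=y_k$. For $0<\xi\le1$, let $z(\xi)$ be the result of probing $y_k+\xi v_k$ with tolerance $\zeta=\sqrt\eta/(256T^2)$. Write $\chi(\xi)=G(z(\xi))-G(y_k)$.

To \emph{try} $\xi$, compute $z(\xi)^\flat$, set $v^+=v_k-\nabla G(z(\xi))$, and let $y^+$ minimize $G$ among $y_k$ and the points probed so far in this step. The trial is \emph{accepted} if
\begin{equation}\label{eq:accept}
\cE(y^+,v^+)\le\cE(y_k,v_k)+\eta/T .
\end{equation}
Step $k=0,\dots,T-1$ proceeds as follows.
\begin{enumerate}
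\item Compute $z(1)$. Try $\xi=0$, and if it is rejected, try $\xi=1$.
\item If both are rejected, set $s=\min\{\chi(1),0\}$ and bisect $[a,b]=[0,1]$ exactly $\lceil\log_2(32T)\rceil$ times. The midpoint $\xi$ replaces $a$ if $\chi(\xi)\le s\xi$, and replaces $b$ otherwise. Then try $\xi=a$, which is accepted by Lemma~\ref{lem:step}.
\item With the accepted $\xi$, set $z_k=z(\xi)$ and $(y_{k+1},v_{k+1})=(y^+,v^+)$. If $G(y_{k+1})\le G(y_0)-\eta$, return $y_{k+1}$. The run has then \emph{succeeded}.
\end{enumerate}
A run that completes $T$ steps without success \emph{stalls} and returns $y_T$. With exact probes, $\xi=1$ and $y^+=z(1)^\flat$, a step is Nesterov's update with momentum one.

\paragraph{The full method.}
Algorithm~\ref{alg:main} repeats runs on an anchored objective until one stalls. It then calls itself at a smaller scale, with a stronger anchor. A \emph{step} means a step of \textsc{Roll} or a gradient step in the base case. We assume $\nabla f(x_0)\ne0$.

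\begin{algorithm}[ht]
\caption{Input $(f,x_0,L)$}\label{alg:main}
\begin{algorithmic}[1]
\State $f\gets f/(2L)$, \ $y\gets x_0$, \ $\tau\gets2$
\For{$t=1,2,\dots$}
  \State $\epsilon_t\gets2^{-t}\|\nabla f(x_0)\|$, \ $y\gets\textsc{Descend}(f,y,\epsilon_t,\tau)$
  \While{$\|\nabla f(y)\|>\epsilon_t$}
    \State $\tau\gets2\tau$, \ $y\gets\textsc{Descend}(f,y,\epsilon_t,\tau)$
  \EndWhile
  \State output $x_t\gets y$
\EndFor
\Statex
\Procedure{Descend}{$F,x,\epsilon,\tau$}
  \If{$\tau\le1$}
    \State apply $x\gets x^\flat$ (for $F$) at most three times, stopping when $\|\nabla F(x)\|\le\epsilon$
    \State \Return $x$
  \EndIf
  \State $D\gets\tau^2\epsilon^2$, \ $R\gets5\tau^2\epsilon$, \ $G\gets F+\|\cdot-x\|^2/(16\tau^2)$, \ $y\gets x$
  \For{$n=2,4,8,\dots$} \Comment{phase $n$}
    \State $\eta\gets D/(16n^5)$, \ $T\gets\lceil R/\sqrt\eta\,\rceil$
    \For{$i=1,\dots,n$}
      \State repeat $y\gets\textsc{Roll}(G,y,\eta,T)$ until a run stalls
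      \State $y\gets\textsc{Descend}(G,y,\epsilon/2,\tau/(2n^2))$
      \If{$\|\nabla G(y)\|\le\epsilon/2$} \Return $y$ \EndIf
    \EndFor
  \EndFor
\EndProcedure
\end{algorithmic}
\emph{Exit rule.} After each step of its own runs, and after each recursive call, \textsc{Descend} returns the current point $y$ at once if $F(y)\le F(x)-D$.
\end{algorithm}

Each recursive call divides $\tau$ by at least $8$, and anchors are added only while $\tau>1$. Their total curvature is therefore at most $\frac18\sum_{j\ge0}64^{-j}<\frac12$, which justifies~\eqref{eq:descent}. The method stores $O(\log\tau)$ vectors and does not use $\cF$.

\subsection{Convergence analysis}
The idea is easiest to see in continuous time. Let $X$ be a bounded $m$-Lipschitz vector field with $\inner{X,\nabla G}\ge\delta$. Along $\ddot x=-\nabla G(x)$,
\[
\tfrac{d}{dt}\inner{X(x),\dot x}\le m\|\dot x\|^2-\delta .
\]
The speed therefore cannot stay small for long, and a ball that gains speed loses height. Quasi-strong convexity supplies the field $X=x-x^*$. In general no such field need exist near a saddle or a sharp bend in a valley. We count the levels where this happens.

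\begin{definition}\label{def:bottleneck}
Let $B$ be a closed ball of radius $R>0$, and let $\delta>0$, $m\ge1$, $T\ge2$. A level $c\in\reals$ is \emph{passable} for $(G,B,\delta,m,T)$ if there is a map $X$ on the slab $S=\{x\in B:|G(x)-c|\le\delta\}$ such that, for all $x,y\in S$ and $g\in\partial^+G(x)$,
\[
\|X(x)\|\le R,\qquad\inner{X(x),g}\ge\delta,\qquad\|X(x)-X(y)\|\le m\,(\|x-y\|+R/T).
\]
The \emph{bottleneck number} $b_f(T)$ is the least integer $m\ge1$ such that, for every anchored version $G$ of $f$ and every $B$ and $\delta$, the levels that are not passable can be covered by $m$ closed intervals of length $\delta$.
\end{definition}

This number is nondecreasing in $T$, and is unchanged when $f$ is multiplied by a positive constant.

\begin{theorem}\label{thm:geometry}
For every tame family $\cF$ there is $C_0$ such that $b_f(T)\le C_0\log T$ for all $f\in\cF$ and $T\ge2$. If the structure is polynomially bounded, then $b_f(T)\le C_0$. Every differentiable convex function, in any dimension, has $b_f(T)\le4$.
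\end{theorem}

Our main result turns this into a complexity bound. Set $\nu=0$ if the structure is polynomially bounded, and $\nu=8$ otherwise.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:smooth} and~\ref{as:tame}, there is a constant $C$, depending only on $\cF$, such that the following hold for every $x_0$ and $\epsilon>0$.
\begin{enumerate}
\item[(i)] Let $\sigma=2+\sqrt{L\Delta}/\epsilon$. Algorithm~\ref{alg:main} finds a point with $\|\nabla f(x_t)\|\le\epsilon$ within $C\sigma\log^\nu\sigma$ steps.
\item[(ii)] Suppose $\|\nabla f(x)\|^2\ge2\mu(f(x)-\inf f)$ whenever $f(x)\le f(x_0)$, where $0<\mu\le L$. Let $Q=L/\mu$ and $\sigma=2+\sqrt Q$. Algorithm~\ref{alg:main} finds a point with $f(x_t)-\inf f\le\epsilon$ within $C\sigma\log^\nu\sigma\cdot\log(2+Q\Delta/\epsilon)$ steps.
\end{enumerate}
In both cases each step uses at most $C\log\sigma$ probes. For convex $f$, the statements hold without Assumption~\ref{as:tame}, with $\nu=0$ and an absolute constant $C$.
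\end{theorem}

The proof uses tameness only through $b_f$. For each fixed $m\ge4$, the functions with $b_f\le m$ include all smooth convex functions. On this class, part (i) therefore matches the deterministic lower bound of~\cite{cdhs2} up to one logarithm. We do not claim optimality within a single tame family, where a method that interpolates the objective may need fewer queries.

For the next result, let $x_{t(N)}$ be the last point output during the first $N$ steps.

\begin{theorem}\label{thm:kl}
Let Assumptions~\ref{as:smooth} and~\ref{as:tame} hold in a polynomially bounded structure, and let $\bar f=\lim f(x_t)$. Suppose that for some $\kappa>0$, $\theta\in(\frac12,1)$ and all large $t$,
\begin{equation}\label{eq:kl}
\|\nabla f(x_t)\|\ge\kappa\,(f(x_t)-\bar f)_+^{\theta}.
\end{equation}
Then $x_t$ converges to a point $\bar x$, and
\[
|f(x_{t(N)})-\bar f|=O\big(N^{-\frac{2}{2\theta-1}}\big),\qquad
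\|x_{t(N)}-\bar x\|=O\big(N^{-\frac{2(1-\theta)}{2\theta-1}}\big),
\]
with constants that depend on the problem instance. If probes are exact and $f$ has a Lipschitz Hessian near $\bar x$, then all but finitely many steps use at most three oracle calls.
\end{theorem}

If $f$ is globally subanalytic and $(x_t)$ is bounded, then~\eqref{eq:kl} holds for some $\theta$ by the \L ojasiewicz inequality for Clarke subgradients~\cite{bdls}. That inequality applies because $f-\frac L2\|\cdot\|^2$ is concave, so $\nabla f(x)$ is a Clarke subgradient. Once convergence is known, any exponent in $(\frac12,1)$ that is valid near $\bar x$ may be used. Both rate exponents are twice the classical ones, and the algorithm does not know $\theta$ or $\bar f$.

Finally, consider $\Phi=\varphi+h$, and let $\partial\Phi$ be its Fr\'echet subdifferential.

\begin{theorem}\label{thm:prox}
Let $(\varphi,h)$ belong to a tame family of pairs. Suppose $\nabla\varphi$ is $L$-Lipschitz, $h:\reals^d\to\reals\cup\{+\infty\}$ is lower semicontinuous, and $\Delta=\Phi(x_0)-\inf\Phi$ is finite. Suppose we can compute a minimizer of $h+L\|\cdot-w\|^2$, and the value of $h$ there, for any $w$. Then Algorithm~\ref{alg:main}, applied to the envelope~\eqref{eq:envelope} below, yields points $u_t$ for which Theorem~\ref{thm:main}(i),(ii) hold, with $f$, $x_t$ and $\|\nabla f\|$ replaced by $\Phi$, $u_t$ and $\dist(0,\partial\Phi)$. Each step uses at most $C\log\sigma$ proximal evaluations and $C\log^2\sigma$ evaluations of $\varphi$ and $\nabla\varphi$. In a polynomially bounded structure, the convergence statement and rates of Theorem~\ref{thm:kl} hold with the same replacements.
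\end{theorem}

\subsection{Proof of main theorems}
The three convergence theorems follow from Theorem~\ref{thm:geometry} and the next lemma. Both are proved in Section~\ref{sec:lemmas}. The lemma says that $O(n_*^8\tau)$ steps achieve what gradient descent guarantees in $O(\tau^2)$ steps.

\begin{lemma}\label{lem:descend}
Let $\bar\tau\ge2$, and let $n_*$ be a power of two with $n_*>80\,b_f(21n_*^3\bar\tau)$. Every call $\textsc{Descend}(F,x,\epsilon,\tau)$ with $\tau\le\bar\tau$ made by Algorithm~\ref{alg:main}, at any depth, returns a point $y$ with $F(y)\le F(x)$ and
\begin{equation}\label{eq:alternative}
\|\nabla F(y)\|\le\epsilon\qquad\text{or}\qquad F(y)\le F(x)-\tau^2\epsilon^2 .
\end{equation}
If $\tau>1$, the call takes at most $800n_*^8\tau$ steps, and
\begin{equation}\label{eq:move}
\|y-x\|^2\le16\tau^2(F(x)-F(y)).
\end{equation}
All its runs have $T\le21n_*^3\bar\tau$.
\end{lemma}

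By Theorem~\ref{thm:geometry}, we can take $n_*=O(\log\bar\tau)$ in general, and $n_*=O(1)$ in the polynomially bounded and convex cases. A call with $1<\tau\le\bar\tau$ thus takes $O(\tau\log^\nu\bar\tau)$ steps. Each step uses at most $4+\lceil\log_2(32T)\rceil=O(\log\bar\tau)$ probes.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The statements are invariant under the normalization, so let $L=\frac12$. Assumption~\ref{as:smooth} at $y=x_0-2\nabla f(x_0)$ gives $\epsilon_0:=\|\nabla f(x_0)\|\le\sqrt\Delta$.

Call the $t$-th pass of the outer loop \emph{stage} $t$. By~\eqref{eq:alternative}, a call that is followed by a doubling of $\tau$ has lowered $f$ by at least $\tau^2\epsilon_t^2$. Since $f$ is bounded below, each stage ends. Let $\tau_t$ be the value of $\tau$ at the end of stage $t$, with $\tau_0=2$. Put $e_t=f(x_t)-\bar f$, where $\bar f$ is any lower bound for the sequence $f(x_t)$. The values of $\tau$ used in stage $t$ sum to at most $2\tau_t$. Hence
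\begin{equation}\label{eq:stage}
\tau_t\le\max\Big\{\tau_{t-1},\ \frac{2\sqrt{e_{t-1}}}{\epsilon_t}\Big\},\qquad
\|x_t-x_{t-1}\|\le8\tau_t\sqrt{e_{t-1}},
\end{equation}
where the second bound uses~\eqref{eq:move}. Stage $t$ takes $O(\tau_t\log^\nu\tau_t)$ steps.

Take $\bar f=\inf f$. For (i), we have $e_t\le\Delta$, so induction gives $\tau_t\le2\sqrt\Delta/\epsilon_t$. If $\epsilon_0\le\epsilon$, the point $x_0$ suffices. Otherwise the first $t$ with $\epsilon_t\le\epsilon$ has $\epsilon_t>\epsilon/2$. Then $\tau_1+\dots+\tau_t\le8\sqrt\Delta/\epsilon$, which proves (i).

For (ii), the P\L{} inequality gives $e_t\le Q\epsilon_t^2\le4^{-t}Q\Delta$. By~\eqref{eq:stage}, $\tau_t\le4\sqrt Q$ for all $t$, and $O(\log(2+Q\Delta/\epsilon))$ stages suffice.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kl}]
Use~\eqref{eq:stage} with $\bar f=\lim f(x_t)$. By~\eqref{eq:kl}, $e_t=O(\epsilon_t^{1/\theta})$. Since $\theta>\frac12$, it follows that
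\[
\tau_t=O\big(\epsilon_t^{-\frac{2\theta-1}{2\theta}}\big),\qquad
\|x_t-x_{t-1}\|=O\big(\epsilon_t^{\frac{1-\theta}{\theta}}\big).
\]
Both bounds are geometric in $t$. The second shows that $x_t$ converges, with $\|x_t-\bar x\|=O(\epsilon_t^{(1-\theta)/\theta})$. The first shows that stages $1,\dots,t+1$ take $O(\epsilon_t^{-(2\theta-1)/(2\theta)})$ steps in total. Therefore $\epsilon_{t(N)}=O(N^{-2\theta/(2\theta-1)})$, which gives both rates.

Every outer call in stage $t$ has $R\le5\tau_t^2\epsilon_t=O(\epsilon_t^{(1-\theta)/\theta})$. Its starting point is within $8\tau_t\sqrt{e_{t-1}}$ of $x_{t-1}$. The proof of Lemma~\ref{lem:descend} shows that the segments $[y_k,y_k+v_k]$ of a call, and the starting points of its recursive calls, lie within $R$ of its own starting point. Each recursive call divides $R$ by at least $128$. Hence all segments of stage $t$ approach $\bar x$, and $T\sqrt\eta\le2R\to0$ uniformly over its runs. The last part of Lemma~\ref{lem:step} now gives the bound of three calls.
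\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prox}]
Divide $\Phi$ by $2L$, so that $\nabla\varphi$ is $\frac12$-Lipschitz. Define
\begin{equation}\label{eq:envelope}
f(w)=\min_u\big\{h(u)+\tfrac12\|u-w\|^2\big\}+\max_x\big\{\varphi(x)-\tfrac12\|x-w\|^2\big\}.
\end{equation}
The minimum is attained because $h\ge\inf\Phi-\varphi$ makes its objective coercive. Let $u=u(w)$ be the computed minimizer. The maximizer $x=x(w)$ is the unique solution of $w=x-\nabla\varphi(x)$, and it is $2$-Lipschitz in $w$.

The second term of~\eqref{eq:envelope} has the $1$-Lipschitz gradient $x-w=\nabla\varphi(x(w))$. Holding $u$ fixed shows that the first term satisfies the descent inequality with constant $1$ and vector $w-u$. Thus $f$ satisfies it with constant $2$ and $\nabla f(w)=x-u$. By (T1), these envelopes form a tame family, with $L$ as an extra parameter.

Expanding the squares gives
\[
f(w)=h(u)+\varphi(x)+\inner{\nabla\varphi(x),u-x}+\tfrac12\|u-x\|^2 .
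\]
Optimality of $u$ gives $x-u+\nabla\varphi(u)-\nabla\varphi(x)\in\partial\Phi(u)$. Consequently,
\begin{equation}\label{eq:transfer}
\Phi(u)\le f(w)\le\Phi(u)+\tfrac34\|\nabla f(w)\|^2,\qquad
\dist(0,\partial\Phi(u))\le\tfrac32\|\nabla f(w)\| .
\end{equation}
Using $x(w)$ as a competitor in the minimum shows that $f(w)\le\Phi(x(w))$. Since $x(\cdot)$ is onto, $\inf f=\inf\Phi$. We start at $w_0=x_0-\nabla\varphi(x_0)$, where $f(w_0)\le\Phi(x_0)$, and report $u_t=u(w_t)$ for the outputs $w_t$.

Part (i) follows from~\eqref{eq:transfer}. So does part (ii), because the P\L{} inequality for $\Phi$ gives $f-\inf f\le3Q\|\nabla f\|^2$ on the initial sublevel set. Also $\Phi(u_t)$ and $f(w_t)$ have the same limit $\bar f$. The analogue of~\eqref{eq:kl} for $\Phi$ gives $f(w_t)-\bar f=O(\|\nabla f(w_t)\|^{1/\theta})$, so Theorem~\ref{thm:kl} applies to $w_t$. Its rates pass to $u_t$, since $|\Phi(u_t)-f(w_t)|=O(\epsilon_t^2)$ and $\|u_t-x(w_t)\|=O(\epsilon_t)$.

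It remains to implement a probe at $w$. Start from a known $x(w')$ and iterate $x\gets w+\nabla\varphi(x)$. The residual $\|x-\nabla\varphi(x)-w\|$ starts at $\|w'-w\|$ and is at least halved by each iteration. When it is within tolerance, return $\hat w=x-\nabla\varphi(x)$. Then $x(\hat w)=x$ exactly, and one proximal evaluation gives $f(\hat w)$ and $\nabla f(\hat w)$. For $z^\flat$, take $w'=z$; one iteration suffices. For $z(\xi)$, take $w'=y_k$; since $\|v_k\|\le3\sqrt\eta$ by Lemma~\ref{lem:step}, $O(\log T)$ iterations suffice.
\end{proof}

\subsection{Technical lemmas}\label{sec:lemmas}
We begin with the geometry. At most points of an interval, a tame function changes slowly relative to its own size.

\begin{lemma}\label{lem:slow}
Let $u_q:I_q\to[-1,1]$ be a tame family of functions on bounded open intervals, and let $\alpha>0$. There is $A_0$ such that, for every $q$ and $T\ge2$, the bound
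\[
|u_q'|\le\frac{A}{|I_q|}\Big(|u_q|+\frac1T\Big),\qquad A=A_0\log T,
\]
holds outside a set of measure at most $\alpha|I_q|$. In a polynomially bounded structure one can take $A=A_0$.
\end{lemma}

\begin{proof}
Rescale so that $I_q=(0,1)$. By (T2), each $u_q$ has at most $k$ monotone $C^1$ pieces, with $k$ independent of $q$. Therefore
\[
\int_0^1\frac{|u_q'|}{|u_q|+1/T}\le k\int_{-1}^1\frac{ds}{|s|+1/T}=2k\log(1+T).
\]
Markov's inequality proves the first claim.

For the second, let $Z_{q,A}$ be the set of points near which $u_q$ is $C^1$ and at which $|u_q'|>A|u_q|>0$. Zeros of $u_q$ with nonzero derivative are isolated, so it suffices to find $A$ with $|Z_{q,A}|\le\alpha$ for all $q$. By (T2), these sets have at most $k'$ components, uniformly in $q$ and $A$.

Suppose no such $A$ exists, and put $\ell=\alpha/(2k')$. For every $A\ge1$ there are then $q$ and $s$ with $[s,s+\ell]\subset Z_{q,A}$. By (T3), choose them as tame functions of $A$. On this interval, $u_q'/u_q$ has constant sign and absolute value greater than $A$. Hence the larger of $|u_q(s+\ell)/u_q(s)|$ and its reciprocal is at least $e^{A\ell}$. This quantity is a tame function of $A$, contradicting polynomial boundedness.
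\end{proof}

Lemma~\ref{lem:fs} shows that an impassable level has a witness consisting of $2^d$ points. If witnesses exist on a long interval of levels, we can differentiate them with respect to the level. Their velocities are then exactly the vectors that they were supposed to rule out.

\begin{proof}[Proof of Theorem~\ref{thm:geometry}]
Let $\omega$ collect $p$, the coefficients of the anchor, the center $o$ and radius $R$ of $B$, and the real numbers $\delta$ and $T$. For $x\in B$, define the compact convex set
\[
K(x)=\{X:\ \|X\|\le R,\ \inner{X,g}\ge\delta\text{ for all }g\in\partial^+G(x)\}.
\]
Put $J=2^d$. An \emph{obstruction at level $c$} is a tuple $(x_1,\dots,x_J)$ of points in the slab, with repetitions allowed, for which there are no vectors satisfying
\begin{equation}\label{eq:finite}
X_i\in K(x_i),\qquad\|X_i-X_j\|\le\|x_i-x_j\|+R/T\qquad(1\le i,j\le J).
\end{equation}
Give distinct points of the slab the distance $\|x-y\|+R/T$. If there is no obstruction, each $K(x)$ on the slab is nonempty and Lemma~\ref{lem:fs} applies. The level is then passable for every $m\ge\gamma_d$.

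Let $O_\omega$ be the set of levels with an obstruction. By (T1) and (T2), it has at most $k$ components, with $k$ independent of $\omega$. By (T3), choose obstructions $(x_i(c))_i$ that are tame jointly in $\omega$ and $c\in O_\omega$. On a bounded open interval $I\subset O_\omega$, consider the coordinates of
\[
\frac{x_i(c)-o}{R},\qquad\frac{x_i(c)-x_j(c)}{2R},\qquad\frac{G(x_i(c))-c}{\delta}.
\]
These are $r=Jd+J^2d+J$ functions with values in $[-1,1]$. They form tame families indexed by $\omega$ and the endpoints of $I$. Apply Lemma~\ref{lem:slow} with $\alpha=1/(2r)$. There is a level $c\in I$ at which all of them are differentiable and satisfy its bound. At that level, with $\Lambda=2\sqrt d\,A/|I|$,
\[
\|x_i'\|\le\Lambda R,\qquad
\|x_i'-x_j'\|\le\Lambda(\|x_i-x_j\|+R/T),\qquad
|(G\circ x_i)'-1|\le\Lambda\delta .
\]
Suppose $|I|\ge4\sqrt d\,A\delta$, so that $2\delta\Lambda\le1$. Set $X_i=2\delta x_i'(c)$. The first two estimates give the norm and difference bounds required in~\eqref{eq:finite}. The third, with~\eqref{eq:chain}, gives $\inner{X_i,g}\ge\delta$ for all $g\in\partial^+G(x_i)$. Thus~\eqref{eq:finite} holds, contradicting the choice of the tuple.

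Every component of $O_\omega$ therefore has length at most $4\sqrt d\,A\delta$, and
\[
b_f(T)\le\max\big\{\lceil\gamma_d\rceil,\ k\lceil4\sqrt d\,A\rceil\big\}.
\]
This proves both statements about tame families.

If $f$ is differentiable and convex, so is $G$. Let $x^*$ minimize $G$ on $B$. The slab is empty for $c<G(x^*)-\delta$. For $c\ge G(x^*)+3\delta$, the field $X(x)=(x-x^*)/2$ satisfies Definition~\ref{def:bottleneck}. Four intervals of length $\delta$ cover the remaining levels.
\end{proof}

We next control the energy of a run.

\begin{lemma}\label{lem:step}
Every step of \textsc{Roll} accepts a trial, and $\|v_k\|\le3\sqrt\eta$ as long as the run has not succeeded. Suppose in addition that probes are exact, $\nabla^2G$ is $M$-Lipschitz on a neighborhood of $[y_k,y_k+v_k]$, and $5MT\sqrt\eta\le1$. Then step $k$ uses at most three probes.
\end{lemma}

\begin{proof}
We use induction on $k$. If the first $k\le T$ steps were accepted without success, summing~\eqref{eq:accept} gives $\|v_k\|^2\le8\eta+k\eta/T\le9\eta$.

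For a trial in step $k$, write $v=v_k$, $g=\nabla G(z(\xi))$ and $P=G(y_k)-G(y^+)$. The acceptance test reads
\begin{equation}\label{eq:test}
\|g\|^2-2\inner{g,v}\le8P+\eta/T .
\end{equation}
Since $z(1)$ has been probed, $P\ge-\min\{\chi(1),0\}=-s$.

Suppose the bisection is executed. It maintains $\chi(a)\le sa\le0$ and $\chi(b)\ge sb$. It ends with $w=b-a\in(\frac1{64T},\frac1{32T}]$, so $\rho=2\zeta/w\le\sqrt\eta/(2T)$. Consider the trial $\xi=a$. By~\eqref{eq:grad} and $\chi(a)\le0$, we have $\|g\|^2\le\frac83P$. Since $\|z(b)-z(a)-wv\|\le w\rho$, inequality~\eqref{eq:descent} gives
\[
sw\le\chi(b)-\chi(a)\le w\inner{g,v}+w\rho\|g\|+\tfrac12w^2(\|v\|+\rho)^2 .
\]
Divide by $w/2$ and use $2\rho\|g\|\le\|g\|^2+\rho^2$. This yields
\[
\|g\|^2-2\inner{g,v}\le2\|g\|^2-2s+\rho^2+w(\|v\|+\rho)^2
\le\tfrac{22}{3}P+\frac{\eta}{4T}+\frac{\eta}{2T},
\]
which proves~\eqref{eq:test}.

Under the additional assumptions, the trapezoid rule gives
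\[
\chi(1)\le\tfrac12(\chi'(0)+\chi'(1))+\tfrac1{12}M\|v\|^3\le\max\{\chi'(0),\chi'(1)\}+\frac\eta{2T}.
\]
Let $\xi\in\{0,1\}$ attain the maximum. Its trial has $\inner{g,v}=\chi'(\xi)$, and the exact gradient step gives $\|g\|^2\le2(\chi(\xi)+P)$. The left side of~\eqref{eq:test} is thus at most
\[
2P+2(\chi(\xi)-\chi(1))+\eta/T\le4P+\eta/T .
\]
One of the first two trials is accepted, and only $z(1)$, $z(0)^\flat$ and possibly $z(1)^\flat$ are probed.
\end{proof}

The next lemma is the discrete form of the virial argument.

\begin{lemma}\label{lem:stall}
Suppose $\textsc{Roll}(G,y_0,\eta,T)$ stalls, with $T\ge2$, and its points $z_0,\dots,z_{T-1}$ lie in a ball $B$ of radius $R\le T\sqrt\eta$. Then for every $m\ge1$, the level $c=G(y_0)$ is not passable for $(G,B,80m\eta,m,T)$.
\end{lemma}

\begin{proof}
Every probed point has value greater than $c-\eta$, and $G(y_k)\le c$. The trial $\xi=0$ is always made, so~\eqref{eq:grad} gives $\|\nabla G(y_k)\|\le2\sqrt\eta$ for $k<T$. Every point $z(\xi)$ of step $k$ is within $4\sqrt\eta$ of $y_k$ by Lemma~\ref{lem:step}. Hence~\eqref{eq:descent} gives
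\[
c-\eta<G(z(\xi))\le c+16\eta .
\]
In particular, all $z_k$ lie in the slab with $\delta=80m\eta$.

For each $\xi$ that is tried,~\eqref{eq:grad} now gives $\|\nabla G(z(\xi))\|^2\le\frac83\cdot17\eta<49\eta$. All points probed in step $k$, and hence $y_{k+1}$, are therefore within $15\sqrt\eta$ of $y_k$. It follows that $\|z_{k+1}-z_k\|\le23\sqrt\eta$.

Suppose a field $X$ as in Definition~\ref{def:bottleneck} exists. Since $R/T\le\sqrt\eta$, we have $\|X(z_k)-X(z_{k-1})\|\le24m\sqrt\eta$. Use $\nabla G(z_k)=v_k-v_{k+1}$ and $v_0=0$, and sum by parts:
\begin{align*}
80mT\eta&\le\sum_{k=0}^{T-1}\inner{X(z_k),v_k-v_{k+1}}\\
&=-\inner{X(z_{T-1}),v_T}+\sum_{k=1}^{T-1}\inner{X(z_k)-X(z_{k-1}),v_k}\\
&\le3R\sqrt\eta+72mT\eta\le75mT\eta .
\end{align*}
This is a contradiction.
\end{proof}

We can now analyze the recursion. The anchor keeps all runs of a call in one ball, so they face one fixed set of bottlenecks in each phase.

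\begin{proof}[Proof of Lemma~\ref{lem:descend}]
If $\tau\le1$, either the gradient test is met or three steps lower $F$ by at least $\frac98\epsilon^2\ge\tau^2\epsilon^2$. For $\tau>1$ we use induction on $\lceil\log_8\tau\rceil$.

\emph{Correctness.} The value $G(y)$ never increases from $G(x)=F(x)$. This gives $F(y)\le F(x)$ and~\eqref{eq:move}. As long as the exit rule does not apply, we have $F(y)>F(x)-D$, and hence
\begin{equation}\label{eq:confine}
\|y-x\|<4\tau^2\epsilon,\qquad
\|\nabla G(y)-\nabla F(y)\|=\frac{\|y-x\|}{8\tau^2}<\frac\epsilon2 .
\end{equation}
Thus either way of returning gives~\eqref{eq:alternative}. Also $4\sqrt\eta\le\tau\epsilon\le\tau^2\epsilon$. By~\eqref{eq:confine}, all points $z_k$ and segments $[y_k,y_k+v_k]$ of the call's own runs lie in the ball $B$ with center $x$ and radius $R$.

\emph{Number of phases.} In phase $n$,
\[
T=\lceil20n^{5/2}\tau\rceil\le21n^3\tau .
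\]
Until the call returns, $G(y)\ge F(y)>G(x)-D$. So the phase has at most $D/\eta=16n^5$ successful runs.

Suppose phase $n=n_*$ is reached, and let $m=b_f(T)$, so that $80m<n$. After a stall, the recursive call either causes the present call to return or, by induction, lowers $G$ by at least
\[
\Big(\frac{\tau}{2n^2}\Big)^2\Big(\frac\epsilon2\Big)^2=\frac{D}{16n^4}=n\eta .
\]
The starting levels of the stalled runs in this phase are therefore at least $n\eta>80m\eta$ apart. By Lemma~\ref{lem:stall} and Definition~\ref{def:bottleneck}, they lie in $m$ intervals of length $80m\eta$. There are thus at most $m<n$ stalls, and the call returns before this phase is complete.

\emph{Number of steps.} Phase $n$ has at most $16n^5$ successful runs, $n$ stalled runs and one interrupted run. This is at most $17n^5$ runs and $357n^8\tau$ steps. Summing over powers of two up to $n_*$ gives at most $360n_*^8\tau$ steps.

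There are at most $2n_*$ direct recursive calls, and those in the base case take at most $6n_*$ steps together. The scale parameters of all direct recursive calls sum to at most
\[
\sum_{n=2,4,8,\dots}n\cdot\frac{\tau}{2n^2}=\frac\tau2 .
\]
By induction, the total is at most $360n_*^8\tau+6n_*+400n_*^8\tau\le800n_*^8\tau$ steps.
\end{proof}

\section{Examples}
Many smooth objectives are not globally $L$-smooth. The one-sided form of Assumption~\ref{as:smooth} handles this. Let $f$ be $C^2$, let $c>f(x_0)$, and suppose $\{f\le c\}$ is bounded. Take $L>0$ larger than every Hessian eigenvalue on this set. Then $\min\{f,c\}-\frac L2\|\cdot\|^2$ is locally concave, hence concave. So $\min\{f,c\}$ satisfies Assumption~\ref{as:smooth}, and it agrees with $f$ near every output of the algorithm. We use this truncation in the first three examples.

\paragraph{Polynomials and analytic functions.}
Truncated polynomials of degree at most $r$ form a semialgebraic family. For every coercive polynomial, Algorithm~\ref{alg:main} therefore finds an $\epsilon$-stationary point in $C(d,r)(2+\sqrt{L\Delta}/\epsilon)$ steps, whatever the coefficients. The truncation of a coercive analytic function is globally subanalytic. Theorem~\ref{thm:kl} then applies from every starting point, with $N$ counting oracle calls.

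\paragraph{A curved valley.}
Let $f(a,b)=r^2+\beta a^2$, where $r=b-a^2$ and $0<\beta<\frac1{16}$. Start at $(1,1)$ and truncate at $c=2\beta$. The point with $a=\frac12$ and $r=\sqrt\beta/2$ lies in the initial sublevel set, and there
\[
\inner{\nabla f,(a,b)}=\beta-\sqrt\beta/4<0 .
\]
So $f$ is neither quasi-strongly convex nor quasar-convex on that set. However, $X=(a/2,\ r/2+a^2)$ satisfies $\inner{X,\nabla f}=f$ and $\|X\|^2\le3f/\beta$ there. Hence $\|\nabla f\|^2\ge\beta f/3$, while $L$ is an absolute constant. Theorem~\ref{thm:main}(ii) gives $O(\beta^{-1/2}\log(2+1/\epsilon))$ steps, uniformly in $\beta$.

\paragraph{Neural networks.}
Fix a sample size and an architecture with sigmoid or softplus activations. The cross-entropy losses with positive weight decay form a tame family, with the data and the decay coefficient as parameters. Theorem~\ref{thm:main} applies with $\nu=8$ and a constant independent of the data.

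\paragraph{Sparsity and rank constraints.}
Let $\varphi$ be a least-squares loss, and let $h$ be the indicator of the vectors of given maximal sparsity or the matrices of given maximal rank. The proximal map is hard thresholding or a truncated singular value decomposition. Theorem~\ref{thm:prox} applies with $\nu=0$ and a constant that depends only on the dimensions. Finding a stationary point at this rate requires no restricted isometry assumption.

\section{Conclusion}
A heavy ball can stall only at levels that admit no Lipschitz descent field, and a tame function has few such levels at every scale. Combined with nested anchors, this gives the convex complexity bound on every tame family under the descent inequality, up to logarithms and a constant depending on the family. That constant comes from o-minimal finiteness applied to configurations of $2^d$ points and may be very large, so we make no claim about practical performance. The dependence on the bottleneck number, by contrast, is polynomial and dimension-free. Bounding this number for specific high-dimensional models would therefore give explicit guarantees for them.

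\end{document}
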